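# Pooled Pessimism Is Instance-Optimal for Offline Multi-Armed Bandits with KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax rate of offline multi-armed bandits with Kullback–Leibler (KL) regularization is known, but it grows polynomially with the number of arms and says little about any particular problem. We characterize what can be achieved on each instance, with a sharp leading constant. The benchmark is an oracle that knows all mean rewards up to a relabeling of arms with nearly equal reference probability, and that outputs policies of concentrability at most $C$. We give one algorithm whose expected suboptimality, on every instance and for every $C$, is at most $1+o(1)$ times that of the oracle, plus
$$\tilde O\Big(\min\Big\{\frac{\eta SAC}{n},\ \eta^{1/3}\Big(\frac{SC}{n}\Big)^{2/3},\ \sqrt{\frac{SC}{n}}\Big\}\Big).$$
Here $n$ is the sample size, $S$ and $A$ count contexts and arms, and $1/\eta$ is the regularization strength. The last two expressions have no polynomial dependence on $A$, and we prove that the additive term is optimal up to logarithms in all three regimes. The leading term is explicit: it is the Bayes risk of a problem with one random arm. Under large regularization, the restriction on the oracle can be dropped. The results hold for arbitrary reference policies and bounded rewards, and include the unregularized objective.

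## 1 Introduction

A policy trained on logged data is commonly asked to maximize reward minus a KL penalty toward a reference policy. The penalty makes $n^{-1}$ rates possible (Zhao et al., 2025), and with pessimism it suffices that the data cover the optimal policy (Zhao et al., 2026). For multi-armed bandits, Ji et al. (2026) determined the minimax rate
$$\tilde\Theta\Big(\min\Big\{\eta SAC^{\pi^*}/n,\ \sqrt{SAC^{\pi^*}/n}\Big\}\Big),\tag{1.1}$$
where $C^{\pi^*}$ is the single-policy concentrability. It is attained by KL-PCB, which subtracts a confidence width from each arm's empirical mean.

The rate (1.1) describes only the hardest instances. It is also vacuous once $A\ge n$, which is the normal situation when arms are model responses or catalog items. The origin of the factor $A$ suggests a finer theory. Ji et al. (2026) observe that two-point constructions do not produce this factor. To obtain it under small regularization, they hide a fixed two-valued list of rewards behind an unknown permutation of the arms. A learner therefore faces two difficulties: it does not know which reward values occur, and it does not know which arm has which value. The second difficulty is meaningful for every list of rewards, which leads to the following question.

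> *What is the best achievable suboptimality on a given KL-regularized bandit, and can one algorithm achieve it on all of them?*

We answer this question by separating the two difficulties. Let $R_n(r,C)$ be the risk of an oracle that faces only the second one and whose output has concentrability at most $C$. Let $\Gamma(C)$ be the minimum displayed in the abstract.

- **An instance-optimal algorithm.** We propose KL-Pool, which merges arms with similar data and applies pessimism to the merged groups. On every instance, its risk is at most $(1+o(1))R_n(r,C)+\tilde O(\Gamma(C))$ for all $C$ at once. It uses the same number of samples as the oracle and also attains (1.1). No rule that scores each arm from its own data has this guarantee.
- **A formula for the optimal risk.** Our upper and lower bounds are both expressed through an explicit quantity $\Psi_n$. Under large regularization, the formula holds against all algorithms and reads
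$$\Psi_n=\frac1\eta\,\mathbb E_s\log\frac{\mathbb E\,e^{\eta r}}{\mathbb E\,e^{\eta\,\mathbb E[r\mid T]}},$$
where $T$ is the data of one arm drawn from the reference policy.
- **The price of not knowing the reward values.** The term $\Gamma(C)$ is necessary up to logarithms. It has three regimes, including an $n^{-2/3}$ regime that does not appear in (1.1).

The main tool is a randomized rounding of counts. It leaves only polylogarithmically many values per standard deviation, yet almost the entire dataset can be simulated from the rounded counts. Table 1 compares the guarantees.

| Result | Scope | Expected suboptimality |
|---|---|---|
| Ji et al. (2026), upper and lower bounds | worst case | the rate (1.1) |
| Theorem 4.2, upper bound | every instance | $(1+o(1))\Psi_n(r,C)+\tilde O(\Gamma(C))$ |
| Theorem 5.1, lower bound for the oracle | every instance | $(1-o(1))\Psi_n(r,2C)-\tilde O(\Gamma(C))$ |
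| Theorem 5.4, lower bound for any learner | some instance with negligible oracle risk | $\tilde\Omega(\Gamma(C))$ |

*Table 1: Worst-case and instance-wise bounds for offline KL-regularized bandits.*

**Notation.** We set $L=c_0\log(2nSA)$, with $c_0$ a sufficiently large absolute constant, and $\epsilon=L^{-6}$. The symbols $O$, $\Omega$ and $\gtrsim$ hide absolute constants, and $\tilde O$, $\tilde\Omega$ also hide fixed powers of $L$. For $u,v\ge0$, let $D(u\|v)=u\log(u/v)-u+v\ge0$. For $u\in[0,1]$, let $\theta(u)=\arcsin\sqrt u$. The total mass of a measure $\nu$ is $|\nu|$.

## 2 Related Work

**KL-Regularized Offline Learning.** The minimax results above have been extended to Markov decision processes by Hao et al. (2026) and Liu (2026). Their tabular estimators penalize each state-action pair separately. Our last step is the pessimistic step of Zhao et al. (2026), applied to groups of arms.

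**Optimality Notions for Offline Bandits.** Rashidinejad et al. (2021) study minimax optimality under single-policy concentrability. Di et al. (2026) characterize the unregularized minimax risk of convex reward classes, decompose it for unions of classes, and evaluate it for multiple optimal arms. Xiao et al. (2021) prove that purely multiplicative instance optimality is impossible even with two arms. That obstruction is consistent with our results, because we allow an additive term and determine its size. Clustering of actions and priors over actions are established tools in off-policy learning (Saito et al., 2024; Aouali et al., 2024). We use neither features nor a prior.

**Compound Decisions and Competitive Estimation.** Permutation oracles and their one-coordinate approximations go back to Robbins (1951) and Hannan and Robbins (1955); see Greenshtein and Ritov (2009) and Liang and Han (2025) for squared loss. Gupta and Rusmevichientong (2021) and Chen et al. (2025) treat linear optimization and selection against specified classes of rules.

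Closest in spirit is competitive distribution estimation. There, Orlitsky and Suresh (2015) proved an $n^{-2/3}$ lower bound on the regret, and Han et al. (2025) matched it. We borrow from Orlitsky and Suresh the observation that a symmetric rule treats equal counts equally, and Theorem 5.4 is an analogue of their lower bound. Our loss couples the arms through a softmax at an arbitrary temperature, and coverage has no counterpart in their problem.

We also use held-out bin averages, as in histogram binning (Zadrozny and Elkan, 2001), and the perturbation argument of Holley and Stroock (1987). Lemma A.5 is a likelihood-ratio version of sample amplification (Axelrod et al., 2020).

## 3 Preliminaries

There are $S$ contexts, $A$ arms and a mean reward $r(s,a)\in[0,1]$. The dataset $\mathcal D$ contains $n$ independent triples $(s_i,a_i,y_i)$. Here $s_i\sim\rho$, $a_i\sim\pi^{\rm ref}(\cdot|s_i)$, and $y_i\in[0,1]$ has conditional mean $r(s_i,a_i)$. Contexts and arms of probability zero are discarded. The learner knows $\pi^{\rm ref}$ and $\eta\ge1$, and maximizes
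$$J_r(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi(\cdot|s)}\Big[r(s,a)-\eta^{-1}\log\frac{\pi(a|s)}{\pi^{\rm ref}(a|s)}\Big].$$
Let $V(s)=\eta^{-1}\log\sum_a\pi^{\rm ref}(a|s)e^{\eta r(s,a)}\in[0,1]$. The maximizer is $\pi^*=\pi^{\rm ref}e^{\eta(r-V)}$, and
$$\mathrm{SubOpt}_r(\pi):=J_r(\pi^*)-J_r(\pi)=\eta^{-1}\mathbb E_{s\sim\rho}\,\mathsf{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big).$$

**Concentrability.** A policy is *$C$-covered* if $\pi\le C\pi^{\rm ref}$ pointwise. An algorithm is $C$-covered if its output always is. The coefficient $C^{\pi^*}$ is the least $C$ for which $\pi^*$ is $C$-covered.

**Oracle Risk.** The *weight* $w(s,a)$ is $\pi^{\rm ref}(a|s)$ rounded down to an integer power of $e^{-\epsilon}$. A *level* is the set of arms of one context that share a weight. In each context, all but $O(1/n)$ of the reference mass lies in $\tilde O(1)$ levels. Let $G$ be the group of permutations of context-arm pairs that preserve every level.

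**Definition 3.1.** For $C\in[1,\infty]$, the oracle risk is
$$R_n(r,C)=\inf_{\mathtt{Alg}\ C\text{-covered}}\ \frac1{|G|}\sum_{\sigma\in G}\mathbb E_{r\circ\sigma}\,\mathrm{SubOpt}_{r\circ\sigma}\big(\mathtt{Alg}(\mathcal D)\big),$$
where $\mathbb E_{r\circ\sigma}$ refers to Bernoulli rewards with means $r\circ\sigma$.

The infimum is taken after the instance is fixed, so the oracle may depend on $\rho$ and $r$. Only $\sigma$ is hidden from it. Taking instead the worst case over $\sigma$, over a larger set of permutations, or over reward distributions can only increase the benchmark. If $\pi^{\rm ref}$ is uniform, $R_n(r,C)$ lower bounds the risk at $r$ itself of every $C$-covered algorithm that treats arm names symmetrically, even one designed for $r$.

**Single-Arm Risk.** Write $r_1=r$ and $r_0=1-r$. Given $s$, draw $a\sim\pi^{\rm ref}(\cdot|s)$ and observe
$$T=(w(s,a),X_0,X_1),\qquad X_y\sim\mathsf{Poi}\big(n\rho(s)w(s,a)r_y(s,a)\big)\ \text{independently}.$$

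**Definition 3.2.** The single-arm risk is
$$\Psi_n(r,C)=\mathbb E_{s\sim\rho}\Big[V(s)-\sup_{\phi}\ \mathbb E\big[\phi(T)\big(r(s,a)-\eta^{-1}\log\phi(T)\big)\,\big|\,s\big]\Big],$$
where the supremum is over functions with $0\le\phi\le C$ and $\mathbb E[\phi(T)|s]=1$.

For $C=\infty$, the Gibbs variational principle gives the formula in the introduction, with the inner expectations conditional on $s$. Finally, put
$$\gamma(x)=\min\{\eta Ax,\ \eta^{1/3}x^{2/3},\ x^{1/2}\},\qquad\Gamma(C)=\gamma(SC/n).$$

## 4 Algorithm and Suboptimality Analysis

For an integer $k\ge0$, let $h(k)$ be the largest element of $\{1,2,4,\dots\}$ not exceeding
$$\max\Big\{1,\sqrt{\epsilon\min(k,4n)/(2L)}\Big\}.$$
Let $\mathsf{Round}(k)$ be a draw from $\mathsf{Bin}(k,1-\epsilon)$ *conditioned on being a multiple of $h(k)$*.

**Algorithm 1 (KL-Pool).** Input: $\eta$, $\pi^{\rm ref}$, $\mathcal D$.

1. Replace each $y_i$ by an independent $\mathsf{Bern}(y_i)$ draw. Let $\mathcal D_2$ be the last $\lfloor\epsilon n\rfloor$ samples. Draw $M\sim\mathsf{Poi}((1-2\epsilon)n)$, and let $\mathcal D_1$ be the first $\min\{M,n-\lfloor\epsilon n\rfloor\}$ samples.
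2. Keep each sample $(s,a,y)$ of $\mathcal D_1$ independently with probability $w(s,a)/\pi^{\rm ref}(a|s)$. Let $X_y(s,a)$ count the kept copies of $(s,a,y)$.
3. Draw $Z_y(s,a)=\mathsf{Round}(X_y(s,a))$ independently. The *label* of an arm is $(w,Z_0,Z_1)$. Within each context, group arms with equal labels into *cells*.
4. For each cell $c$, let $N_c$ be its number of samples in $\mathcal D_2$ and $\bar r_c$ their average reward. Set $\hat r_c=0$ if $N_c=0$. Otherwise set
$$\hat r_c=\sin^2\Big(\max\big\{0,\ \theta(\bar r_c)-\sqrt{L/N_c}\big\}\Big).$$
5. Output $\hat\pi(a|s)\propto\pi^{\rm ref}(a|s)\exp(\eta\hat r_c)$, where $c$ is the cell of $(s,a)$.

Almost all the data go into forming cells. The remainder is used to learn what a label says about the reward, and only this second step is pessimistic. The next lemma shows that rounding loses little information and leaves few labels.

**Lemma 4.1.** Let $q=1-\epsilon$ and $Z=\mathsf{Round}(k)$.

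1. For every set $E$, $\mathbb P(Z\in E)\le2n\,\mathbb P(\mathsf{Bin}(k,q)\in E)$.
2. The law of $\mathsf{Bin}(Z,q)$ is within total variation $2ne^{-L}$ of $\mathsf{Bin}(k,q^2)$.
3. If $z<z'\le4n$ are possible outputs of $\mathsf{Round}$, on any inputs, then $\sqrt{z'}-\sqrt z\ge\frac16\sqrt{\epsilon/L}$.

**Theorem 4.2.** For every instance and every $C\in[1,\infty)$, KL-Pool satisfies
$$\mathbb E\,\mathrm{SubOpt}_r(\hat\pi)\le\big(1+O(1/L)\big)\Psi_n(r,C)+\tilde O(\Gamma(C)).$$
Its expected suboptimality is also $\tilde O\big(\min\{\eta SAC^{\pi^*}/n,\sqrt{SAC^{\pi^*}/n}\}\big)$.

The first term of $\Gamma$ is the smallest when $A^3\le n/(\eta^2SC)$, and the third when $\eta^2\ge n/(SC)$. The $n^{-2/3}$ term applies in between.

The improvement over existing methods can be large. An *index rule* outputs $\pi\propto\pi^{\rm ref}e^{\eta f}$, where the real score $f(s,a)$ is a function of $\pi^{\rm ref}(a|s)$, the number of samples of $(s,a)$, and their total reward. This function may depend on $n,S,A,\eta$. Greedy, optimistic and pessimistic rules, including KL-PCB, have this form.

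**Proposition 4.3.** Let $S=1$, $\eta=4$ and $A=n^4+1$, with $n$ large. There are two instances with $C^{\pi^*}\le2$ such that every index rule has expected suboptimality $\Omega(1)$ on one of them, while KL-Pool has $\tilde O(n^{-2/3})$ on both.

## 5 Hardness Results

The leading term of Theorem 4.2 cannot be improved on any instance, even by the oracle.

**Theorem 5.1.** For every instance and every $C\in[1,\infty)$,
$$R_n(r,C)\ge\big(1-O(1/L)\big)\Psi_n(r,2C)-\tilde O(\Gamma(C)).$$

Applying Theorem 4.2 with $2C$ gives our main conclusion.

**Corollary 5.2 (Instance Optimality).** For every instance,
$$\mathbb E\,\mathrm{SubOpt}_r(\hat\pi)\le\inf_{C\ge1}\Big\{\big(1+O(1/L)\big)R_n(r,C)+\tilde O(\Gamma(C))\Big\}.$$

Under large regularization, the oracle may be unrestricted and only the coverage of $\pi^*$ matters. For uniform $\rho$, the following condition is the large-regularization regime of Ji et al. (2026), up to logarithms.

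**Theorem 5.3.** There is an absolute constant $c_1$ such that, if $\eta^2\le n\rho(s)/(L^{c_1}AC^{\pi^*})$ for every $s$, then
$$\begin{aligned}\mathbb E\,\mathrm{SubOpt}_r(\hat\pi)&\le\big(1+O(1/L)\big)\Psi_n(r,\infty)+\tilde O(\Gamma(C^{\pi^*})),\\ R_n(r,\infty)&\ge\big(1-O(1/L)\big)\Psi_n(r,\infty)-\tilde O(\Gamma(C^{\pi^*})).\end{aligned}$$

The additive term is necessary, even if the leading factor is replaced by any constant.

**Theorem 5.4.** Let $A\ge2$, $8\le C\le e^{\eta/4}$ and $n\ge SC$. There are $\rho$, $\pi^{\rm ref}$ and a finite family $\mathcal R$ of Bernoulli instances, each with $C^{\pi^*}\le C$ and $R_n(r,C)\le(2nSA)^{-4}$, such that
$$\inf_{\mathtt{Alg}}\max_{r\in\mathcal R}\ \mathbb E_r\,\mathrm{SubOpt}_r(\mathtt{Alg}(\mathcal D))\gtrsim L^{-1/3}\,\Gamma(C).$$

Under small regularization, the coverage of the oracle in Corollary 5.2 cannot be replaced by that of $\pi^*$.

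**Proposition 5.5.** Let $S=1$, $\eta=n$ and $A=n^4+2$, with $n$ large. Every algorithm has expected suboptimality $\Omega(1)$ on some instance with $C^{\pi^*}\le3$ and $R_n(r,\infty)\le3\log(n)/n$.

**Remark 5.6 (The Standard Objective).** The cells, the scores $\hat r_c$ and the hidden constants do not depend on $\eta$. For a fixed instance, $J_r(\pi)$ converges to the unregularized value uniformly in $\pi$ as $\eta\to\infty$. Corollary 5.2 therefore also holds for the standard objective, with $\Gamma(C)=\sqrt{SC/n}$. The limiting algorithm restricts $\pi^{\rm ref}$ to the cells of highest score.

## 6 Proof Overview of Hardness Results

### 6.1 Proof Outline of Theorem 5.1

The oracle can use the data of all arms to make inferences about each one. We must show that this gains little over looking at each arm separately.

By Lemma 4.1, labels computed from $(1+6\epsilon)n$ samples suffice to simulate the oracle's dataset. Averaging its output over the simulation and over $G$ does not increase its risk, by convexity. The averaged policy treats arms with equal labels equally. Thus the oracle does no better than the best policy on cells.

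That policy still depends on the realized mean reward of each cell. We replace its density at each label by an average, which gives a single-arm rule. The loss from this step is controlled by the fluctuations of the cell means. These have the same size as the confidence widths of KL-Pool, so one estimate, Lemma A.3, serves both the upper and the lower bound. Finally, sample amplification removes the factor $1+6\epsilon$.

### 6.2 Origin of the Additive Term

Take $S=1$ and $x=C/n$, and ignore logarithms. Consider a level whose arms each have standard error $\beta\le1/\eta$. Only rewards within about $1/\eta$ of $V$ matter, and this window contains about $1/(\eta\beta)$ cells. Each cell costs $\eta x$, for a total of $x/\beta$. Pooling also never costs more than the per-arm rate $\eta\beta^2$. The minimum of these two bounds is at most $\eta^{1/3}x^{2/3}$.

Theorem 5.4 realizes this balance with a staircase of rewards that fills the window. The steps are far enough apart for the oracle to identify every arm by its rank. A learner must still estimate the height of each step.

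## 7 Conclusion and Future Work

The risk of offline KL-regularized bandits splits into an explicit instance-dependent term and a price $\tilde\Theta(\Gamma)$ for not knowing the reward values. Pooled pessimism attains both, with leading constant one.

Our results concern bounded rewards, whereas (1.1) allows sub-Gaussian noise. The powers of $L$ are large and have not been optimized. Other open directions are sharing cells across contexts and finding the right relabeling benchmark for Markov decision processes, where transitions can reveal the identity of an action.

## Appendix A. Cells and the Single-Arm Problem

### A.1 Conventions

We have $\Psi_n\le1$, and every policy proportional to $\pi^{\rm ref}e^{\eta f}$ with $0\le f\le1$ has suboptimality at most $2$. Also, $\gamma(x)\ge\min\{1,x\}$. Theorems 4.2 and 5.1 are therefore trivial unless $n\ge L^{14}$ and $C\le n$. In their proofs and in this appendix, we assume $n\ge L^{14}$ and $C=O(n)$.

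A quantity is *negligible* if it is at most $e^{-L}$ times a fixed polynomial in $nSA$. We choose $c_0$ so that the negligible quantities below are at most $(2nSA)^{-4}$.

Except when averaging over contexts, we fix $s$ and omit it. Write
$$p=\pi^{\rm ref}(\cdot|s),\qquad n_s=n\rho(s),\qquad x=C/n_s,\qquad\ell(g)=\min\{g,\eta g^2\}.$$
We write $U\preceq U'$ if $U\le(1+O(1/L))U'+\tilde O(\gamma(x))$. This relation absorbs negligible terms. The symbol $C^+$ denotes $(1+O(1/L))C$ with a suitable constant, so that $C^+\le2C$. Concavity of $\gamma$ and a weighted geometric mean give, respectively,
$$\sum_s\rho(s)\gamma(C/n_s)\le\Gamma(C),\qquad\min\{\sqrt x,\eta x\}\le\gamma(x).\tag{A.1}$$

For a nonnegative measure $\nu$ on arms, let
$$F(\nu)=\eta^{-1}\sum_aD(\nu(a)\|\pi^*(a)).$$
For a policy, this is its suboptimality at $s$. Since $F(\nu)=|\nu|F(\nu/|\nu|)+\eta^{-1}D(|\nu|\,\|1)$,
$$F(\nu/|\nu|)\le F(\nu)/|\nu|.\tag{A.2}$$

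### A.2 Geometry of Cells

For $t\in[n/2,2n]$, put $\lambda(a)=t\rho(s)w(a)$. Draw independent counts $X_y(a)\sim\mathsf{Poi}(\lambda(a)r_y(a))$ and round them to $Z_y(a)$. Call the label of $a$ *typical* if
$$\Big|\sqrt{Z_y(a)}-\sqrt{q\lambda(a)r_y(a)}\Big|\le\sqrt L\qquad(y=0,1).\tag{A.3}$$
By Lemmas 4.1(1) and D.1, all labels are typical except with negligible probability.

The *$t$-labels* $Z^t(a)$ are these labels conditioned on being typical. They are independent across arms, and their counts are at most $4n$. We use $t_-=(1-2\epsilon)n$ and $t_+=(1+6\epsilon)n$.

For a cell $c$ of the $t$-labels with weight $w$, let $\mu_c=\sum_{a\in c}p(a)r(a)/p(c)$ and $\theta_c=\theta(\mu_c)$. Define
$$\beta_c=\frac{L^5}{\sqrt{n_sp(c)}},\qquad\bar\beta=\frac{L^5}{\sqrt{n_sw}}\ge\beta_c,\qquad b_c=\min\{1,\ \beta_c,\ \beta_c(\sin2\theta_c+\bar\beta)\}.$$
The quantity $\bar\beta$ depends only on the level. A measure $\nu$ is *cell-wise* if $\nu(a)=\phi_cp(a)$ on each cell $c$. Let $\Lambda_t(C)$ be the minimum of $F$ over cell-wise $C$-covered policies. It is a random variable.

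By Taylor's theorem, for $\alpha,\alpha'\in[0,\pi/2]$,
$$|\sin^2\alpha'-\sin^2\alpha|\le|\alpha'-\alpha|\min\{1,\ \sin2\alpha+|\alpha'-\alpha|\}.\tag{A.4}$$

**Lemma A.1.** Fix a level of weight $w$.

1. The rewards for which a label $z$ is typical form an interval $I_z$. For each $\mu\in I_z$, its length satisfies
$$|I_z|\le O\big(\sqrt{L/(n_sw)}\big)\min\{1,\sin2\theta(\mu)+\bar\beta\}.$$
2. Any interval of length $\bar\beta$ contains $\theta_c$ for only $\tilde O(1)$ cells of the level.

*Proof.* Each constraint in (A.3) confines the reward to an interval. Over $I_z$, both $\sin\theta$ and $\cos\theta$ vary by at most $2\sqrt{L/(q\lambda)}$. Hence $\theta$ varies by $O(\sqrt{L/(n_sw)})\le\bar\beta$, and (A.4) proves the first claim.

A cell with label $z$ has $\mu_c\in I_z$. If $\theta_c$ lies in a given interval of length $\bar\beta$, then each $\sqrt{Z_y}$ lies in a given interval of length $2\sqrt L+\sqrt\lambda\,\bar\beta=\tilde O(1)$. Apply Lemma 4.1(3). ∎

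**Lemma A.2.** Redistributing the mass $\pi(c)$ of a policy within a cell $c$ of weight $w$, in proportion to $p$, does not increase its concentrability. It increases $F$ by at most $O(L)\,\pi(c)\,\ell((n_sw)^{-1/2})$. Consequently,
$$\Lambda_t(C^{\pi^*})\le O(L)\min\Big\{\eta AC^{\pi^*}/n_s,\ \sqrt{AC^{\pi^*}/n_s}\Big\}.\tag{A.5}$$

*Proof.* The new density on $c$ is an average of the old densities. By the chain rule for KL divergence and the Gibbs variational principle, the objective falls by at most $\pi(c)d_c$, where
$$d_c=\eta^{-1}\log\sum_{a\in c}\frac{p(a)}{p(c)}e^{\eta r(a)}-\mu_c.$$
Let $z$ be the label of $c$. Clearly $d_c\le|I_z|$, and Hoeffding's lemma gives $d_c\le\eta|I_z|^2/8$. Lemma A.1 now gives the first claim.

For (A.5), redistribute $\pi^*$ in every cell. Then use $w\ge p/2$, the bound $\sum_a\pi^*(a)/p(a)\le AC^{\pi^*}$, and Cauchy–Schwarz. ∎

### A.3 The Total Cost of the Cells

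**Lemma A.3.** For every realization of the $t$-labels and every cell-wise measure $\nu\le Cp$,
$$\sum_c\nu(c)\ell(b_c)\le\epsilon F(\nu)+\tilde O\big((1+|\nu|)\gamma(x)\big).$$

*Proof.* If $x\ge1$, the claim follows from $b_c\le1$. Assume $x<1$. Every cell satisfies
$$\nu(c)\beta_c^2\le L^{10}x.\tag{A.6}$$
There are at most $A$ cells, so the sum is $\tilde O(\eta Ax)$. It remains to prove the claim with $\gamma'(x)=\min\{\eta^{1/3}x^{2/3},\sqrt x\}\ge x$ in place of $\gamma(x)$. Assign each cell to the first of the following four types that applies.

*Type 1: $\phi_c<1/n$ or $w<1/(nA)$.* These cells have total mass at most $1/n+2C/n\le3x$. All other cells lie in $O(L/\epsilon)$ levels. They also satisfy $\mu_c\le V+L/\eta$, because $\pi^*(a)\le1$ implies $r(a)\le V+\eta^{-1}\log(1/p(a))$.

*Type 2: $V-\mu_c\ge\max\{L/\eta,\,2b_c/\epsilon\}$.* Since $\log\phi_c-1\ge-L/2$,
$$\eta^{-1}\sum_{a\in c}D(\nu(a)\|\pi^*(a))\ge\nu(c)\Big(V-\mu_c+\frac{\log\phi_c-1}\eta\Big)\ge\frac{\nu(c)(V-\mu_c)}2\ge\frac{\nu(c)b_c}\epsilon.$$
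These cells contribute at most $\epsilon F(\nu)$.

For the last two types, fix a level and put $u_c=|\theta_c-\theta(V)|$.

*Type 3: $u_c\le16\bar\beta/\epsilon$.* There are $\tilde O(1)$ such cells by Lemma A.1. By (A.6), each contributes $\tilde O(\min\{\sqrt{|\nu|x},\eta x\})$. This suffices by (A.1).

*Type 4: the remaining cells.* The addition formula shows that $\sin(\theta_c+\theta(V))$ is at least $\sin u_c$ and at least $\sin\theta_c\cos\theta_c$. Since $\sin u_c\ge u_c/2$,
$$|\mu_c-V|=\sin(u_c)\sin(\theta_c+\theta(V))\ge u_c(u_c+\sin2\theta_c)/8.$$
As $u_c>16\bar\beta/\epsilon$, it follows that
$$b_c\le\beta_c(\sin2\theta_c+u_c)\le8\beta_c|\mu_c-V|/u_c<\epsilon|\mu_c-V|/2.$$
The cell is not of Type 1 or 2, so $|\mu_c-V|\le L/\eta$. Therefore $b_c\le\beta_c\min\{1,8L/(\eta u_c)\}$.

For each $k\ge1$, only $\tilde O(1)$ cells have $u_c\in[k\bar\beta,(k+1)\bar\beta)$. By (A.6), the contribution of Type 4 is at most
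$$\tilde O(\eta x)\sum_{k\ge1}\min\{1,(\eta\bar\beta k)^{-2}\}\le\tilde O(x/\bar\beta).$$
It is also at most $|\nu|\min\{\bar\beta,\eta\bar\beta^2\}$. Finally,
$$\min\{x/\bar\beta,\bar\beta\}\le\sqrt x,\qquad\min\{x/\bar\beta,\eta\bar\beta^2\}\le(x/\bar\beta)^{2/3}(\eta\bar\beta^2)^{1/3}=\eta^{1/3}x^{2/3}.$$
Summing over the $O(L/\epsilon)$ levels completes the proof. ∎

### A.4 Comparing Observations

Let $a\sim p$, and let $Q$ be any countably valued random observation of $a$. For $\phi\ge0$, put
$$f_Q(\phi)=\eta^{-1}\mathbb E\,D\big(\phi(Q)\,\|\,e^{\eta(r(a)-V)}\big).$$
Call $\phi$ *feasible* if $\phi\le C$ and $\mathbb E\phi(Q)=1$. In that case,
$$f_Q(\phi)=V-\mathbb E\big[\phi(Q)\big(r(a)-\eta^{-1}\log\phi(Q)\big)\big].$$
Let $\psi(Q,C)$ be the infimum of $f_Q$ over feasible $\phi$. Thus $\Psi_n(r,C)=\mathbb E_s\psi(T,C)$.

The analogue of (A.2) holds for $f_Q$. If each arm receives its own observation $Q(a)$, homogeneity of $D$ gives
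$$f_Q(\phi)=\mathbb EF(\nu)\quad\text{for}\quad\nu(a)=p(a)\phi(Q(a)).\tag{A.7}$$

Call two laws $P,P'$ *close* if, for all events $E$,
$$P(E)\le e^\alpha P'(E)+\delta\quad\text{and}\quad P'(E)\le e^\alpha P(E)+\delta,$$
with $\alpha=O(1/L)$ and $\delta$ negligible. Then $\mathbb E_Pg\le e^\alpha\mathbb E_{P'}g+\delta\sup g$ for $g\ge0$. Hence closeness survives the application of a Markov kernel, a bounded number of uses of transitivity, and the product of two independent coordinates.

**Lemma A.4.** Suppose a Markov kernel maps $Q$ to $\tilde Q$, and the laws of $\tilde Q$ and $Q'$ are close given each $a$. Then $\psi(Q,C^+)\preceq\psi(Q',C)$.

*Proof.* Take $\phi$ feasible for $Q'$, and set $\tilde\phi(Q)=\mathbb E[\phi(\tilde Q)|Q]$. For $0\le u\le C$,
$$\eta^{-1}D(u\|e^{\eta(r(a)-V)})\le C^2+e^{\eta(r(a)-V)},$$
and the last term has mean one. Jensen's inequality and closeness give
$$f_Q(\tilde\phi)\le e^\alpha f_{Q'}(\phi)+\delta(C^2+1),\qquad\mathbb E\tilde\phi(Q)\ge e^{-\alpha}(1-\delta C).$$
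Normalize $\tilde\phi$ and apply (A.2). ∎

**Lemma A.5.** Let $0\le\kappa\le6\epsilon$ and $Y\sim\mathsf{Poi}(m)$. Given $Y$, draw $W\sim\mathsf{Poi}(\kappa Y)$ if $Y>L^5$, and set $W=0$ otherwise. Uniformly in $m\ge0$, the law of $Y+W$ is close to $\mathsf{Poi}((1+\kappa)m)$.

*Proof.* Let $\mathcal E$ be the event $|\sqrt Y-\sqrt m|\le\sqrt L$. It fails with probability at most $2e^{-L}$.

*Case 1: $m\le4L^5$.* On $\mathcal E$, the inequality $Y>L^5$ implies $Y\le2m$. Hence $\mathbb P(W=i|Y)\le(2\kappa m)^i/i!$ on $\mathcal E$, and the binomial theorem gives
$$\mathbb P(\mathcal E,\ Y+W=k)\le e^{-m}((1+2\kappa)m)^k/k!.$$
Considering only $W=0$ gives
$$\mathbb P(Y+W=k)\ge e^{-\kappa k}e^{-m}m^k/k!.$$
For $k\le9L^5$, both bounds are within a factor $e^{O(\kappa L^5)}=e^{O(1/L)}$ of the target probability. By the first bound and Lemma D.1, values $k>9L^5$ have negligible probability under both laws.

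*Case 2: $m>4L^5$.* On $\mathcal E$, we have $Y>L^5$ and $Y=(1+\tau)m$ with $|\tau|\le3\sqrt{L/m}$. Fix such a value of $Y$. Under both $\mathsf{Poi}(\kappa Y)$ and $\mathsf{Poi}(\kappa m)$, all but negligible mass lies on integers $i$ with $|\sqrt i-\sqrt{\kappa m}|\le2\sqrt L$. There, the log-likelihood ratio is
$$i\log(1+\tau)-\kappa m\tau=(i-\kappa m)\tau+O(i\tau^2)=O\Big(\sqrt\kappa L+\sqrt{L^3/m}+\kappa L+L^2/m\Big)=O(1/L).$$
So $(Y,W)$ is close to $(Y,W')$, where $W'\sim\mathsf{Poi}(\kappa m)$ is independent of $Y$. Adding the two coordinates proves the claim. ∎

**Lemma A.6.** We have $\psi(Z^{t_-},C^+)\preceq\psi(T,C)$ and $\psi(T,C^+)\preceq\psi(Z^{t_+},C)$.

*Proof.* We give the kernels required by Lemma A.4. Both leave the weight unchanged.

For the first claim, thin each count of $Z^{t_-}$ with retention probability $q$. By Lemma 4.1(2), the results are within negligible total variation of independent Poisson counts with means $q^2(1-2\epsilon)n_swr_y$. Apply Lemma A.5 to each, with $1+\kappa=1/(q^2(1-2\epsilon))$.

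For the second claim, apply Lemma A.5 with $\kappa=6\epsilon$ to the counts of $T$, and then round them. ∎

## Appendix B. Proof of Theorems in Section 4

### B.1 Proof of Lemma 4.1

Write $h=h(k)\le n$. The first two claims are immediate if $h=1$. Assume $h\ge2$, so that $h^2\le\epsilon k/(2L)$.

Draw $\tilde Z\sim\mathsf{Bin}(k,q)$ and then $Y\sim\mathsf{Bin}(\tilde Z,q)$, so that $Y\sim\mathsf{Bin}(k,q^2)$. Let $\mathcal E$ be the event that $h$ divides $\tilde Z$. Given $Y$, we have $\tilde Z-Y\sim\mathsf{Bin}(k-Y,v)$, where $v=q/(1+q)$ satisfies $8v(1-v)\ge1$. Put
$$g(Y)=h\,\mathbb P(\mathcal E|Y)=\sum_{j=0}^{h-1}\mathbb E\big[e^{2\pi\mathrm ij\tilde Z/h}\,\big|\,Y\big].$$
The term $j=0$ equals one. For $j\ne0$ we have $\sin(\pi j/h)\ge2/h$, so the $j$th term has modulus
$$\big(1-4v(1-v)\sin^2(\pi j/h)\big)^{(k-Y)/2}\le e^{-(k-Y)/h^2}.$$
Since $k-Y\sim\mathsf{Bin}(k,1-q^2)$ and $1-q^2\ge\epsilon$,
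$$\mathbb E|g(Y)-1|\le h\exp\big(-\epsilon k(1-e^{-1/h^2})\big)\le h\,e^{-\epsilon k/(2h^2)}\le ne^{-L}=:\zeta.$$
Thus $\mathbb P(\mathcal E)\ge(1-\zeta)/h\ge1/(2n)$, which proves the first claim.

The law of $Y$ given $\mathcal E$ has density $g/\mathbb Eg$ with respect to its unconditional law. Their total variation distance is at most $\zeta/(1-\zeta)\le2\zeta$, which proves the second claim.

For the third claim, $h(\cdot)$ is nondecreasing and takes powers of two as values. An output $z$ is at most its input, so $h(z)$ divides $z$. Hence $h=h(z)$ divides both $z$ and $z'$, and $z'\ge z+h$. The definition of $h$ gives $z\le8Lh^2/\epsilon$. Therefore
$$\sqrt{z'}-\sqrt z\ge\frac h{2\sqrt{z+h}}\ge\frac16\sqrt{\epsilon/L}.\qquad∎$$

### B.2 Proof of Theorem 4.2

**Step 1: The labels.** Since $\epsilon^2n\ge L^2$, Lemma D.1 shows that $M\le n-\lfloor\epsilon n\rfloor$ except with negligible probability. By Poisson splitting, the labels of KL-Pool are within negligible total variation of the $t_-$-labels. They are independent of $\mathcal D_2$. Since $F(\hat\pi)\le2$, we may assume that they are the $t_-$-labels.

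**Step 2: Competing with cell-wise policies.** Condition on the labels. Then $N_c\sim\mathsf{Bin}(\lfloor\epsilon n\rfloor,\rho(s)p(c))$, and the held-out rewards in $c$ are independent $\mathsf{Bern}(\mu_c)$ variables. By Lemma D.1, except with negligible probability, every cell satisfies
$$\max\{N_c,1\}\ge\frac{\epsilon n_sp(c)}{8L},\qquad0\le\theta_c-\theta(\hat r_c)\le2\sqrt{\frac L{\max\{N_c,1\}}}\le\beta_c.$$
By (A.4), $g_c:=\mu_c-\hat r_c$ lies in $[0,b_c]$.

Let $\pi$ attain $\Lambda_{t_-}(C)$. Both $\pi$ and $\hat\pi$ are cell-wise, and $\hat\pi$ is optimal for $\hat r$. Therefore
$$F(\hat\pi)-F(\pi)=\sum_c\Big[(\pi(c)-\hat\pi(c))g_c-\eta^{-1}D(\pi(c)\|\hat\pi(c))\Big].$$
Terms with $\pi(c)\le\hat\pi(c)$ are nonpositive. Every other term is at most $\pi(c)\ell(b_c)$ by Lemma D.2. Lemma A.3 gives
$$\mathbb EF(\hat\pi)\preceq\mathbb E\Lambda_{t_-}(C).\tag{B.1}$$

**Step 3: Implementing a single-arm rule.** We show that
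$$\mathbb E\Lambda_t(C^+)\preceq\psi(Z^t,C).\tag{B.2}$$
Let $\phi$ be feasible for $Z^t$. Call a level *heavy* if $Cw\ge\epsilon$. Define
$$\nu(a)=\begin{cases}p(a)\,\mathbb E\phi(Z^t(a))&\text{on heavy levels},\\ p(a)\,\phi(Z^t(a))&\text{on the other levels}.\end{cases}$$
By convexity and (A.7), $\mathbb EF(\nu)\le f_{Z^t}(\phi)$.

The mass $|\nu|$ has mean one. Its random part is a sum of independent terms in $[0,2\epsilon]$, with total variance at most $2\epsilon$. By Bernstein's inequality, $|\nu|\ge1-1/L$ except with negligible probability. On the exceptional event, use $\Lambda_t\le F(p)\le1$.

Otherwise, normalize $\nu$ using (A.2), and redistribute its mass within each heavy cell. The result is cell-wise and $C^+$-covered. Heavy cells have $1/(n_sw)\le x/\epsilon$, so Lemma A.2 and (A.1) bound the cost of redistribution by $\tilde O(\gamma(x))$. This proves (B.2).

**Step 4: Conclusion.** Chaining (B.1), (B.2) and Lemma A.6 gives $\mathbb EF(\hat\pi)\preceq\psi(T,C)$. Averaging over contexts with (A.1) proves the first claim. For the second, combine (B.1) at $C=C^{\pi^*}$ with (A.5), and average using Jensen's inequality. ∎

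### B.3 Proof of Proposition 4.3

One arm has reference probability $1/2$ and mean $1/2$. The other $n^4$ arms, called the tail, share the remaining probability equally. They all have mean $\mu$, with $\mu=1/4$ in one instance and $\mu=3/4$ in the other. Rewards are Bernoulli.

The level determines the reward, so $C^{\pi^*}\le2$ and $\Psi_n(r,2)=0$. Theorem 4.2 gives the bound for KL-Pool.

Couple the two datasets so that their actions, and their rewards on the first arm, agree. With probability $1-o(1)$, no tail arm is sampled twice. The numbers of tail arms with no sample, one success and one failure are then, with probability $1-o(1)$, within a factor $1+o(1)$ of $n^4$, $\mu n/2$ and $(1-\mu)n/2$.

On this event, the odds that an index rule assigns to the tail differ between the two instances by a factor of at most $4$. The optimal odds are $e^{-1}$ and $e$. One output therefore has log-odds error at least $(2-\log4)/2>0$. Its KL divergence from the optimal policy is $\Omega(1)$, by data processing. Hence the sum of the two risks is $\Omega(1)$. ∎

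## Appendix C. Proof of Theorems in Section 5

### C.1 Proof of Theorem 5.1

**Lemma C.1.** For every $C\in[1,\infty]$, up to a negligible additive term,
$$\sum_s\rho(s)\,\mathbb E\Lambda_{t_+}(e^{2\epsilon}C)\le e^{2\epsilon}R_n(r,C).$$

*Proof.* Fix a $C$-covered algorithm, and let $R$ be its average risk in Definition 3.1. Whenever its output at a context has KL divergence more than $\eta$ from the reference, replace that output by the reference. This improves the objective for every reward function. We may thus assume that its loss is at most $2$.

*Simulating the data.* Let $Y$ be a table of independent counts
$$Y_y(s,a)\sim\mathsf{Poi}\big(q^2t_+\rho(s)w(s,a)r_y(s,a)\big).$$
Keep each counted sample with probability $e^{-\epsilon}\pi^{\rm ref}(a|s)/w(s,a)\le1$, and order the kept samples at random. This gives $\mathsf{Poi}(n')$ independent samples from the Bernoulli instance, where $n'=e^{-\epsilon}q^2t_+\ge(1+2\epsilon)n$.

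Run the algorithm on the first $n$ of them. If there are fewer, which has negligible probability, output $\pi^{\rm ref}$. Call this procedure $B(Y)$. For $\sigma\in G$, the table $Y\circ\sigma$ has the law associated with $r\circ\sigma$, because $w$ is constant on levels.

*Symmetrizing.* Define a map $U$ on policies by
$$(U\pi)(a|s)\propto\pi(a|s)\,w(s,a)/\pi^{\rm ref}(a|s).$$
The *flat problem* has reference $U\pi^{\rm ref}$, which is $G$-invariant. For every reward, $U$ maps the optimal policy to the flat optimal policy. By Lemma D.3, each of $U$ and $U^{-1}$ multiplies suboptimality and concentrability by at most $e^\epsilon$. Set
$$\bar B(Y)=\frac1{|G|}\sum_{\sigma\in G}\mathbb E\big[UB(Y\circ\sigma)\,\big|\,Y\big]\circ\sigma^{-1}.$$
This rule satisfies $\bar B(Y\circ\sigma)=\bar B(Y)\circ\sigma$. By convexity, its flat loss is at most $2e^\epsilon$, and its flat risk at $r$ is at most $e^\epsilon R$ plus a negligible term.

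*Passing to labels.* Given the $t_+$-labels $Z$, draw $Y'_y(s,a)\sim\mathsf{Bin}(Z_y(s,a),q)$ independently. By Lemma 4.1(2), $Y'$ is within negligible total variation of $Y$. Put
$$\pi_Z=U^{-1}\,\mathbb E[\bar B(Y')\,|\,Z].$$
Exchanging two arms in the same cell fixes $Z$. The conditional expectation therefore gives them equal mass, so $\pi_Z$ is cell-wise. It is also $e^{2\epsilon}C$-covered. By Jensen's inequality, its risk is at most $e^{2\epsilon}R$ plus a negligible term. Take the infimum over algorithms. ∎

**Lemma C.2.** We have $\psi(Z^t,C)\preceq\mathbb E\Lambda_t(C)$.

*Proof.* Index cells by their labels $z$. Let $p_z$ be the random reference mass of cell $z$, which is zero if the cell is empty. Empty cells contribute zero to all sums below. For labels that occur with positive probability, define
$$\bar p_z=\mathbb Ep_z,\qquad\bar\mu_z=\mathbb E[p_z\mu_z]/\bar p_z,\qquad\delta_z=\mu_z-\bar\mu_z.$$
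Here $\bar\mu_z\in I_z$ is the posterior mean in the single-arm problem.

*Fluctuations of cell means.* We have
$$p_z\delta_z=\sum_ap(a)\mathbf 1\{Z^t(a)=z\}(r(a)-\bar\mu_z).$$
This sum has mean zero. Its terms are independent and bounded in absolute value by $2w|I_z|$, and its variance is at most $2w|I_z|^2\bar p_z$. There are at most $A(4n+1)^2$ labels. By Bernstein's inequality, except with negligible probability, all of them satisfy
$$|p_z\delta_z|\le O(|I_z|)\big(\sqrt{w\bar p_zL}+wL\big),\qquad|p_z-\bar p_z|\le O\big(\sqrt{w\bar p_zL}+wL\big).$$
A nonempty cell has $p_z\ge w$, so the second inequality gives $\bar p_z\le O(L)p_z$. The first then gives $|\delta_z|\le O(L)|I_z|\sqrt{w/p_z}$. Together with Lemma A.1 and $|\delta_z|\le1$, this shows that $|\delta_z|\le b_z$.

*Averaging the policy.* Let $\pi$ attain $\Lambda_t(C)$, with random densities $\phi_z$. The deterministic function
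$$\bar\phi_z=\mathbb E[p_z\phi_z]/\bar p_z$$
is feasible for $Z^t$. Using $\mathbb E[p_z\delta_z]=0$ and $\mathbb E[p_z(\phi_z-\bar\phi_z)]=0$, we obtain
$$\begin{aligned}f_{Z^t}(\bar\phi)-\mathbb E\Lambda_t(C)&=\mathbb E\sum_zp_z\phi_z\Big[\delta_z-\eta^{-1}\log\frac{\phi_z}{\bar\phi_z}\Big]\\&=\mathbb E\sum_zp_z\Big[(\phi_z-\bar\phi_z)\delta_z-\eta^{-1}D(\phi_z\|\bar\phi_z)\Big]\\&\le\mathbb E\sum_zp_z(\phi_z+\bar\phi_z)\,\ell(|\delta_z|).\end{aligned}$$
The last step is Lemma D.2. The final sum is always at most $2C$, so we may replace $|\delta_z|$ by $b_z$ at negligible cost.

Apply Lemma A.3 to $\pi$ and to $\nu(a)=p(a)\bar\phi(Z^t(a))$. We have $\mathbb E|\nu|=1$, and $\mathbb EF(\nu)=f_{Z^t}(\bar\phi)$ by (A.7). Hence
$$(1-\epsilon)f_{Z^t}(\bar\phi)\le(1+\epsilon)\mathbb E\Lambda_t(C)+\tilde O(\gamma(x)).\qquad∎$$

*Proof of Theorem 5.1.* By Lemmas A.6 and C.2,
$$\psi(T,2C)\preceq\psi(Z^{t_+},e^{2\epsilon}C)\preceq\mathbb E\Lambda_{t_+}(e^{2\epsilon}C).$$
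Average over contexts, and apply Lemma C.1 and (A.1). ∎

### C.2 Proof of Theorem 5.3

For large $c_1$, the hypothesis implies $n\ge L^{14}$ and $C^{\pi^*}\le n$. By (A.5), it also implies $\Lambda_{t_+}(\infty)\le1/\eta$.

By the Gibbs variational principle, the best cell-wise policy has density
$$\exp\big(\eta(\mu_c-V+\Lambda_{t_+}(\infty))\big)\le eC^{\pi^*},$$
where we used $e^{\eta(\max_ar(a)-V)}\le C^{\pi^*}$. Thus $\Lambda_{t_+}(\infty)=\Lambda_{t_+}(eC^{\pi^*})$. Lemmas A.6 and C.2 give
$$\psi(T,\infty)\le\big(1+O(1/L)\big)\mathbb E\Lambda_{t_+}(\infty)+\tilde O\big(\gamma(C^{\pi^*}/n_s)\big).\tag{C.1}$$
Averaging over contexts and using Lemma C.1 with $C=\infty$ proves the lower bound.

The last term of (C.1) is $\tilde O(\eta AC^{\pi^*}/n_s)$, which is at most $1/\eta$ for large $c_1$. Hence $\psi(T,\infty)\le3/\eta$. The optimal single-arm density therefore satisfies
$$\exp\big(\eta(\mathbb E[r|T]-V+\psi(T,\infty))\big)\le e^3C^{\pi^*}.$$
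So $\Psi_n(r,\infty)=\Psi_n(r,e^3C^{\pi^*})$, and Theorem 4.2 proves the upper bound. ∎

### C.3 Proof of Theorem 5.4

**Construction.** Let $\rho$ be uniform and $x=SC/n\le1$. Set
$$K=\max\Big\{1,\ \min\big\{A-1,\ \lfloor(225L\eta^2x)^{-1/3}\rfloor\big\}\Big\},\qquad\Delta=\frac{\sqrt{Kx}}8,\qquad H=5\sqrt{LKx}.$$
In every context, arm $0$ has reference probability $1-1/C$, and arms $1,\dots,K$ have probability $1/(KC)$ each. Any other arms have probability zero. For $\xi\in\{\pm1\}^{S\times K}$, let
$$r_\xi(s,0)=\tfrac12-\eta^{-1}\log(C-1),\qquad r_\xi(s,i)=\tfrac12+(i-1)H+\xi_{s,i}\Delta.$$
Write $v_i=\eta(r_\xi(s,i)-1/2)$. If $K\ge2$, then $KH\le1/(3\eta)$, so $|v_i|\le1/3$. In all cases the rewards lie in $[1/4,3/4]$, and
$$\pi^*_\xi(i|s)=\frac{e^{v_i}/K}{1+K^{-1}\sum_{j=1}^Ke^{v_j}}\le\frac1K.$$
The inequality is immediate for $K=1$. For $K\ge2$, it follows from $e^{1/3}\le1+e^{-1/3}$. Thus $C^{\pi^*}\le C$.

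**The oracle.** The group $G$ permutes only arms $1,\dots,K$ within each context. The success count of arm $i$ is binomial with mean $r_\xi(s,i)/(Kx)$. The square roots of these means differ by at least
$$\frac{H-2\Delta}{2\sqrt{Kx}}>2\sqrt L.$$
By Lemma D.1, sorting the counts recovers the permutation except with probability $2SAe^{-L}$. The oracle outputs the optimal policy for its guess. That policy is $C$-covered and always has loss at most $2$. Hence $R_n(r_\xi,C)\le(2nSA)^{-4}$.

**The learner.** Flipping one sign changes the law of the data by a KL divergence of at most
$$\frac1{Kx}\cdot\frac{(2\Delta)^2}{3/16}=\frac13.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

*Case 1: $K\ge2$.* Since KL divergence dominates squared Hellinger distance,
$$\mathrm{SubOpt}_{r_\xi}(\pi)\ge\frac1{S\eta}\sum_s\sum_{i=1}^K\Big(\sqrt{\pi(i|s)}-\sqrt{\pi^*_\xi(i|s)}\Big)^2.$$
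When all $|v_j|\le1/3$, we have $\pi^*(i|s)\ge1/(4K)$ and $1-\pi^*(i|s)\ge1/3$. Therefore
$$\frac{\partial}{\partial v_i}\sqrt{\pi^*(i|s)}=\frac12\sqrt{\pi^*(i|s)}\,\big(1-\pi^*(i|s)\big)\ge\frac1{12\sqrt K}.$$
Flipping $\xi_{s,i}$ thus moves $\sqrt{\pi^*_\xi(i|s)}$ by at least $\eta\Delta/(6\sqrt K)$. Lemma D.4, with $\delta=\eta\Delta^2/(72KS)$, gives risk at least $\eta\Delta^2/288\gtrsim\eta Kx$.

*Case 2: $K=1$.* Let $\pi_+$ and $\pi_-$ be the two possible optimal policies at a context. For every $\pi$,
$$\mathsf{KL}(\pi\|\pi_+)+\mathsf{KL}(\pi\|\pi_-)\ge-2\log\sum_a\sqrt{\pi_+(a)\pi_-(a)}=2\log\cosh(\eta\Delta/2).$$
Lemma D.4 gives risk $\gtrsim\min\{\eta\Delta^2,\Delta\}\gtrsim\min\{\eta x,\sqrt x\}$.

In both cases the risk is $\gtrsim\min\{\eta Kx,\sqrt x\}$. Since $K\ge\frac12\min\{A,(225L\eta^2x)^{-1/3}\}$, this is $\gtrsim L^{-1/3}\gamma(x)$. ∎

### C.4 Proof of Proposition 5.5

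Give two rare arms reference probabilities $n^{-3}$ and $2n^{-3}$. Let the other $n^4$ arms share the remaining probability equally. Assign means $1/4$ and $3/4$ to the rare arms in random order. Give every other arm an independent uniform mean in $\{1/4,3/4\}$. Rewards are Bernoulli.

Each rare arm forms its own level, so the oracle can play the better one. Its loss is at most $3\log(n)/n$. With probability $1-o(1)$, arms of mean $3/4$ carry at least a third of the reference mass, and then $C^{\pi^*}\le3$.

With probability $1-o(1)$, the data contain no rare arm and no repeated arm. Every posterior mean is then at most $5/8$, whereas $V=3/4-o(1)$. Hence every algorithm has Bayes risk at least $1/8-o(1)$. All losses are at most $2$ for large $n$, so the instances with $C^{\pi^*}>3$ contribute only $o(1)$ to this risk. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** If $X$ is Poisson or binomial, then $\mathbb P(|\sqrt X-\sqrt{\mathbb EX}|\ge u)\le2e^{-u^2}$. If $X\sim\mathsf{Bin}(N,\mu)$, then $\mathbb P(|\theta(X/N)-\theta(\mu)|\ge u)\le2e^{-Nu^2}$.

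*Proof.* Use the Chernoff bound. The Poisson exponent satisfies $D(u\|v)\ge(\sqrt u-\sqrt v)^2$. The Bernoulli exponent satisfies
$$\mathsf{KL}(\mathsf{Bern}(u)\|\mathsf{Bern}(v))\ge-2\log\cos(\theta(u)-\theta(v))\ge(\theta(u)-\theta(v))^2\ge(\sqrt u-\sqrt v)^2.\qquad∎$$

**Lemma D.2.** For $u,v\ge0$ and real $g$, we have $(u-v)g-\eta^{-1}D(u\|v)\le\max\{u,v\}\,\ell(|g|)$.

*Proof.* The linear bound follows from $D\ge0$. For the quadratic bound, Taylor's theorem gives $D(u\|v)\ge(u-v)^2/(2\max\{u,v\})$. Complete the square. ∎

**Lemma D.3 (after Holley and Stroock, 1987).** Let $u$ be a positive function with $\max u\le e^\epsilon\min u$. For a distribution $\pi$, put $U\pi=u\pi/\langle u,\pi\rangle$. Then $\mathsf{KL}(U\pi\|U\pi')\le e^\epsilon\mathsf{KL}(\pi\|\pi')$, and $U\pi/U\pi'\le e^\epsilon\pi/\pi'$ pointwise.

*Proof.* The second claim is immediate. For distributions $P,P'$, we have $\mathsf{KL}(P\|P')=\min_{v>0}\sum_aD(P(a)\|vP'(a))$. Taking $v=\langle u,\pi'\rangle/\langle u,\pi\rangle$ and using homogeneity gives
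$$\mathsf{KL}(U\pi\|U\pi')\le\sum_a\frac{u(a)}{\langle u,\pi\rangle}D(\pi(a)\|\pi'(a))\le e^\epsilon\mathsf{KL}(\pi\|\pi').\qquad∎$$

**Lemma D.4 (Assouad's lemma).** Suppose the loss under $\xi\in\{\pm1\}^m$ is at least $\sum_jd_j(\pi,\xi)$, with $d_j\ge0$. Whenever $\xi$ and $\xi'$ differ only at $j$, suppose that $d_j(\pi,\xi)+d_j(\pi,\xi')\ge\delta$ for all $\pi$, and that their data laws are within total variation $1/2$. Then every algorithm has average risk at least $m\delta/4$.

*Proof.* For each such pair, the two expectations of $d_j$ sum to at least $\delta/2$. Average over pairs and sum over $j$. ∎

## References

- Aouali, I., Brunel, V.-E., Rohde, D. and Korba, A. (2024). Bayesian off-policy evaluation and learning for large action spaces. arXiv:2402.14664.
- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
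- Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.
- Di, Q., Zhao, Q., Ji, K. and Gu, Q. (2026). Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.
- Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series* 57.
- Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Science* 67.
- Han, Y., Niles-Weed, J., Shen, Y. and Wu, Y. (2025). Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.
- Hannan, J. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics* 26.
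- Hao, Y., Jiang, G. and Qiu, S. (2026). Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.
- Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics* 46.
- Ji, K., Di, Q., Zhao, H., Zhao, Q. and Gu, Q. (2026). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
- Liu, A. (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
- Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
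- Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.
- Saito, Y., Yao, J. and Joachims, T. (2024). POTEC: Off-policy learning for large action spaces via two-stage policy decomposition. arXiv:2402.06151.
- Xiao, C., Wu, Y., Lattimore, T., Dai, B., Mei, J., Li, L., Szepesvári, C. and Schuurmans, D. (2021). On the optimality of batch policy optimization algorithms. arXiv:2104.02293.
- Zadrozny, B. and Elkan, C. (2001). Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*.
- Zhao, H., Ye, C., Gu, Q. and Zhang, T. (2025). Sharp analysis for KL-regularized contextual bandits and RLHF. *NeurIPS*.
- Zhao, Q., Ji, K., Zhao, H., Zhang, T. and Gu, Q. (2026). Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051.
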